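# Linear Feedback Is Nearly Optimal for Distribution-Aware Entity Collection with a Flexible Collection Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distribution-aware entity collection asks $m$ biased workers for about $k$ entities whose $n$ attribute values should follow a target distribution. We study how closely an efficient algorithm can approach the best adaptive worker selection strategy in expected KL divergence, when each worker answers independently from a fixed distribution. If the collection size is exactly $k$, the optimum is NP-hard to approximate within $2^{\Omega(n)}$. Suppose instead that the size is uniform in a window of relative width $2\alpha$, over which every value's quota grows by at least two. Then, for every crowd with known distributions, a linear feedback rule computed by one convex program is within a factor $O(\alpha^{-3}\log^3(mk))$ of optimal. The proof converts an arbitrary adaptive strategy into a linear one. With unknown distributions, a polylogarithmic factor for constant $\alpha$ is achievable with an additive $\tilde O(m/k)$, and this term is unavoidable in general. It disappears when the crowd surrounds the target with a margin and $k$ exceeds an explicit polynomial bound.

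**Index Terms**—Crowdsourcing, entity collection, adaptive sampling, approximation algorithms, linear feedback

## 1 INTRODUCTION

Fan et al. [1] introduced distribution-aware crowdsourced entity collection (CrowdDEC). A requester specifies a target distribution on an attribute, such as the region of a restaurant. She chooses which workers to ask, keeps all their answers, and wants the collection to be close to the target in Kullback-Leibler (KL) divergence. Fan et al. showed that selecting the best worker set for one round is NP-complete, and gave exact and heuristic algorithms for that step. They left the quality of the final collection to experiments.

That quality depends on how choices interact over time. Suppose the target is $(\frac12,\frac12)$ and two workers return the first value with probabilities $\frac12\pm\epsilon$. Mixing them evenly gives divergence of order $1/k$. Always asking the worker who opposes the current surplus gives order $1/(\epsilon k)^2$ for large $k$. Thus diverse biases can produce a better collection than unbiased workers would.

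With many values, however, correcting one error creates others, and all corrections compete for the same questions. The optimal strategy solves a dynamic program whose size is exponential in $n$. We ask whether an efficient algorithm can compete with it on every crowd.

Our positive results assume that the collection size has some slack, measured by a parameter $\alpha$ (Definition 1). With $L=\ln(mk)$, the contributions are as follows.

1. Every adaptive strategy can be replaced by a linear feedback strategy. On each attribute value, the new relative error is $O(\alpha^{-1}L^2)$ times the sum of the old strategy's relative error on that value and its average relative error (Section 3).
2. For known worker distributions, this gives a polynomial-time $O(\alpha^{-3}L^3)$-approximation on every crowd. Without slack the problem is exponentially hard to approximate, and even with slack one-step lookahead can lose a factor $\Omega(n^2/\log n)$ (Section 4).
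3. For unknown distributions, we achieve $O(\alpha^{-2}L^4\,\mathrm{OPT}+mL^2/k)$ on every crowd, and an additive term of order $m/k$ is necessary. If the crowd surrounds the target with margin $\gamma$ and $k\ge CmL^4(n/\gamma)^6$, the purely multiplicative guarantee is recovered (Section 5).

## 2 OVERVIEW

We define the problem in Section 2.1, simplify its objective in Section 2.2, and present the feedback framework in Section 2.3. Throughout, $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

### 2.1 Crowd Model and Objective

There are $n\ge2$ attribute values and a target $\Psi=(\psi_a)$. Whenever worker $j$ is asked, she returns a new entity whose value is drawn independently from $p_j$. Let $P$ be the $n\times m$ matrix with columns $p_j$.

A *strategy* chooses one worker at a time, using all earlier answers and private randomness. This includes selecting worker sets round by round. We assume that workers remain available. Since only entities are counted, the "no answer" outcome of [1] is removed by asking again.

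Let $N_a(t)$ count value $a$ among the first $t$ entities, and let $Z(t)=N(t)-t\Psi$. With $g(r)=r-1-\ln r$, define
$$D(t)=\sum_a\psi_a\, g\!\left(\frac{\max\{N_a(t),1\}}{t\psi_a}\right).$$
This equals $D_{KL}(\Psi\,\|\,N(t)/t)$ whenever that divergence is finite. The maximum prevents a missing value from making the expectation infinite.

**Definition 1 (Collection with a Flexible Size).** Let $h\le k/4$ be an integer with $h\psi_a\ge1$ for all $a$. Put $\alpha=h/k$ and $\mathcal T=\{k-2h+1,\dots,k\}$. The *cost* and the *error profile* of a strategy are
$$\mathrm{cost}=\frac1{2h}\sum_{t\in\mathcal T}\mathbb E D(t),\qquad \sigma_a=\frac1{2h}\sum_{t\in\mathcal T}\mathbb E|Z_a(t)|.$$
$\mathrm{OPT}$ is the least cost of any strategy that knows $P$.

In other words, collection stops at a uniformly random size in $\mathcal T$ that is not announced in advance. We use this setting everywhere except Section 4.1. It implies $k\psi_a\ge4$ and $L>2$. Polynomial time means polynomial in $m$, $n$, $k$ and the input length.

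### 2.2 A Convex Surrogate

Put
$$H(u)=\frac{u^2}{1+u},\qquad \mathcal H(z)=\sum_a\psi_aH\!\left(\frac{|z_a|}{k\psi_a}\right).$$
On $[0,\infty)$, the function $H$ is convex and increasing, and $H(cu)\le c^2H(u)$ for $c\ge1$. Hence $\mathcal H(z+z')\le2\mathcal H(z)+2\mathcal H(z')$. Jensen's inequality gives $\mathcal H(\Psi\sum_az_a)\le\mathcal H(z)$.

**Lemma 1.** *(i) For $t\in\mathcal T$,*
$$\mathcal H(Z(t))\lesssim D(t)\lesssim\mathcal H(Z(t))+\sum_a\psi_a\ln(k\psi_a)\,\mathbf 1\{N_a(t)<k\psi_a/256\}\lesssim L\,\mathcal H(Z(t)).$$
*(ii) Every strategy satisfies $\sigma_a\ge1/16$ for all $a$, and $\mathcal H(\sigma)\lesssim\mathrm{cost}$.*

**Proof.** (i) Let $r=\max\{N_a,1\}/(t\psi_a)$. As $t\psi_a\ge2$ and $t>k/2$, the quantities $|r-1|$ and $|Z_a|/(k\psi_a)$ agree up to a constant factor. We have $g(r)\ge H(|r-1|)/2$ for all $r$, and $g(r)\lesssim H(|r-1|)$ for $r\ge1/256$. If $N_a<k\psi_a/256$, then $r\le1/2$, so $g(r)\le\ln(k\psi_a)$ and $H(|r-1|)\ge1/6$.

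(ii) Let $\beta=\min\{\psi_a,1-\psi_a\}\ge1/h$ and $b=\lceil1/(4\beta)\rceil\le h$. Then $b\psi_a$ is at distance at least $1/4$ from the integers, so $|Z_a(t)|+|Z_a(t+b)|\ge1/4$. Summing over the first $h$ elements of $\mathcal T$ gives the first claim. The second follows from (i) and Jensen's inequality. ∎

### 2.3 A Linear Feedback Framework

Our strategies run for $K=8k$ *ticks* and ask at most one worker per tick. Idle ticks are internal to the algorithm and cost nothing. For an array $f=(f_i(d))$, indexed by values $i$ and lags $d$, define
$$\|f\|=\max\Big\{\Big(\sum_{i,d}\psi_if_i(d)^2\Big)^{1/2},\ \sqrt L\,\sup_{i,d}|f_i(d)|\Big\}.$$
For real lags, we replace the sum over $d$ by an integral and use the essential supremum.

**Definition 2 (Plan).** A *plan* consists of $x\in\mathbb R^m_{\ge0}$, matrices $W(1),\dots,W(K)\in\mathbb R^{m\times n}$, and $s\in\mathbb R^n$. For $0\le d\le K$, put $V(d)=\sum_{e=1}^dW(e)$ and $R(d)=I-PV(d)$. Let $W_j$ and $R_a$ be the arrays formed by row $j$ of $W$ and row $a$ of $R$. The plan is *feasible* if, for all $a$ and $j$:

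- (C1) $\sum_jx_j=\frac12$ and $|(Px)_a-\psi_a/2|\le s_a/(kL)$;
- (C2) $\|W_j\|\le x_j/(25\sqrt L)$;
- (C3) $\|R_a\|\le s_a$.

Here $x$ gives base asking rates, $W(d)$ is the reaction to a surprise seen $d$ ticks ago, and $R(d)$ is the part of that surprise still uncorrected. The constraints are convex. Since $R(0)=I$, they imply $s_a\ge\sqrt L$, and hence $\mathcal H(s)\ge H(1/k)\ge1/(2k^2)$.

**Algorithm 1. LinearFeedback$(x,W)$**

Let $q=Px$ and $G=\{a:q_a\le\psi_a\}$. Write $\xi^G$ for $\xi$ with its coordinates outside $G$ set to zero. At tick $u=1,\dots,K$:

1. Compute $y(u)=x-\sum_{v<u}W(u-v)\xi^G(v)$.
2. If some $y_j(u)\notin[x_j/2,3x_j/2]$, reset $y(u)=x$.
3. Ask worker $j$ with probability $y_j(u)$, and stay idle otherwise.
4. Let $e(u)$ be the unit vector of the value received, or $0$ if idle. Set $\xi(u)=e(u)-Py(u)$.

Stop at $k$ entities. If the ticks run out first, ask arbitrary workers.

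**Lemma 2.** *For a feasible plan, Algorithm 1 has cost $O(\alpha^{-1}\mathcal H(s))$. With probability $1-O(k^{-3})$, it satisfies $|Z_a(t)|\lesssim\sqrt L\,(s_a+\psi_a\sum_is_i)$ for all $a$ and all $t\le k$.*

**Proof.** For the analysis, let all $K$ ticks run. The constants below leave some room for Section 5.2.

Freedman's inequality [12] states that a martingale with increments bounded by $b$ and total conditional variance at most $w$ satisfies $\Pr(|M|\ge z)\le2\exp(-z^2/(2w+2bz/3))$. The $\xi(v)$ are martingale differences, and each $i\in G$ arrives with conditional probability at most $3\psi_i$ per tick. So, for fixed $f$ and $u$, the sum $M=\sum_v\sum_{i\in G}f_i(u-v)\xi_i(v)$ has $w\le3\|f\|^2$ and $b\le2\|f\|/\sqrt L$. Therefore
$$\mathbb EM^2\le3\|f\|^2,\qquad\Pr\big(|M|>10\sqrt L\|f\|\big)\le2(mk)^{-5}.\tag{1}$$

Apply (1) to every $W_j$ and $u$. By (C2), step 2 never resets, except with probability $O(k^{-3})$. Each tick yields an entity with probability at least $1/4$, so the ticks run out with probability at most $e^{-k/4}$. Call the run *good* if neither failure occurs.

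On a good run, substituting step 1 into $e=Py+\xi$ gives
$$\Delta(u):=\sum_{v\le u}e(v)-\frac u2\Psi=u\Big(q-\frac\Psi2\Big)+\sum_{v\le u}R(u-v)\xi^G(v)+\sum_{v\le u}\big(\xi(v)-\xi^G(v)\big).\tag{2}$$
Consider coordinate $a$ of the right side. The first term is $O(s_a)$ by (C1), and (1) applies to the second. The third vanishes unless $a\notin G$. In that case (C1) gives $q_a\le2s_a/k$, so this term is a martingale with total conditional variance $O(s_a)$ and increments at most $1\le s_a/\sqrt L$.

Thus $\mathbb E[\Delta_a(u)^2\mathbf 1_{\rm good}]\lesssim s_a^2$. Also, with probability $1-O(k^{-3})$, we have $|\Delta_a(u)|\lesssim\sqrt Ls_a$ for all $a$ and $u$. If entity $t$ arrives at tick $u$, then $Z(t)=\Delta(u)-\Psi\sum_i\Delta_i(u)$. This proves the second claim.

For the cost, the properties of $H$ give $\mathcal H(Z(t))\le4\mathcal H(\Delta(u))$ and $\mathbb E[\mathcal H(\Delta(u))\mathbf 1_{\rm good}]\lesssim\mathcal H(s)$. Different entities arrive at different ticks. Moreover, $\mathcal H(Z(t))\le2$ always, so bad runs contribute only $O(k^{-3})$. Hence
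$$\frac1{2h}\sum_{t\in\mathcal T}\mathbb E\mathcal H(Z(t))\lesssim\frac K{h}\mathcal H(s)\lesssim\alpha^{-1}\mathcal H(s).$$

It remains to bound the indicator terms in Lemma 1(i). If $q_a<\psi_a/4$, then (C1) gives $H(s_a/(k\psi_a))\gtrsim L$, which pays for the term. Otherwise each tick yields $a$ with conditional probability at least $\psi_a/16$, and at least $k/4$ ticks precede the window. A Chernoff bound then limits the expected term to
$$\psi_a\ln(k\psi_a)e^{-\Omega(k\psi_a)}\lesssim\psi_a/(k\psi_a)^2\lesssim\psi_aH(s_a/(k\psi_a)).\qquad∎$$

## 3 LINEARIZING AN ADAPTIVE STRATEGY

This section extracts a feasible plan from an arbitrary strategy. The obstacle is that a strategy chooses its own noise, since the law of each answer depends on whom it asks. Section 3.1 moves the randomness into a source that the strategy does not control. Section 3.2 measures the strategy's linear response to that source.

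### 3.1 A Clock Representation

We use the random time change construction [13, Ch. 6]. Take independent $\mathrm{Exp}(1)$ variables $E_{a,r}$, and put $\Gamma_a(r)=E_{a,1}+\dots+E_{a,r}$. Give each value $a$ a clock that starts at zero.

To ask worker $j$, run each clock $a$ at speed $p_{ja}$ until some clock reaches its next mark $\Gamma_a(N_a+1)$, and return that value. By memorylessness, conditionally on the past and on $j$, the answer has law $p_j$ and the duration is $\mathrm{Exp}(1)$. So any strategy can be run in this way.

Let $T_j(t)$ be the total duration of the questions put to $j$ among the first $t$, interpolated linearly for real $t$. The clock readings are $PT(t)$. For integer $t$, we have $P\,\mathbb ET(t)=\mathbb EN(t)$ and $\sum_j\mathbb ET_j(t)=t$. Define
$$U_a(t)=(PT(t))_a-\Gamma_a(\lceil\psi_at\rceil).$$

**Lemma 3.** *For $0\le t\le k$, we have $\mathbb E|U_a(t)|\le2\mathbb E|Z_a(\lfloor t\rfloor)|+O(1)$ and $\mathbb EU_a(t)^2\lesssim k^2$.*

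**Proof.** Clock $a$ lies between the marks numbered $N_a(\lfloor t\rfloor)$ and $N_a(\lfloor t\rfloor)+1$. Both numbers are within $|Z_a(\lfloor t\rfloor)|+3$ of the deterministic number $r=\lceil\psi_at\rceil$. Moreover,
$$\mathbb E\sup_{r'\ge0}\big(|\Gamma_a(r')-\Gamma_a(r)|-2|r'-r|\big)\le2\sum_{d\ge1}\mathbb E(\Gamma_a(d)-2d)_+=O(1).$$
This proves the first bound. For the second, each term of $U_a(t)$ is at most a sum of $k$ independent $\mathrm{Exp}(1)$ variables. ∎

The signs $\chi_{i,r}=\mathrm{sign}(E_{i,r}-\ln2)$ are independent and uniform, and $\mathbb E[E_{i,r}\chi_{i,r}]=\ln2$. Put $\chi_i(u)=\chi_{i,\lceil\psi_iu\rceil}$ for $u>0$, and $\chi_i(u)=0$ otherwise. For a random variable $Y$, define the array $\widehat Y_i(u)=\mathbb E[Y\chi_i(u)]$. The next lemma is a form of the level-1 inequality [14].

**Lemma 4.** $\|\widehat Y\|\lesssim\sqrt L\,\mathbb E|Y|+(\mathbb EY^2)^{1/2}/(mk)$.

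**Proof.** Clearly $|\widehat Y_i(u)|\le\mathbb E|Y|$. Also $\sum_i\psi_i\int\widehat Y_i^2=\sum_{i,r}(\mathbb E[Y\chi_{i,r}])^2$. So it suffices to bound $\mathbb E[YX]$ for finite sums $X=\sum b_{i,r}\chi_{i,r}$ with $\sum b_{i,r}^2=1$.

Such sums satisfy $\mathbb EX^4\le3$ and $\Pr(|X|>z)\le2e^{-z^2/2}$. By Hölder's inequality,
$$\mathbb E[YX]\le z\,\mathbb E|Y|+(\mathbb EY^2)^{1/2}(6e^{-z^2/2})^{1/4}.$$
Take $z=\sqrt{8L}$. ∎

### 3.2 The Linear Response

**Lemma 5 (Linearization).** *For every strategy with error profile $\sigma$, there is a feasible plan with $s=C\alpha^{-1}L^{3/2}\sigma$. It satisfies $x_j\ge1/(4mk)$, and (C2) holds with $200$ in place of $25$.*

**Proof.** Let $t_0=k-2h+1$ and $t_1=k-h+1$. We use $\sigma_a\ge1/16$ to absorb additive constants.

*Step 1 - Base Rates.* Let $\bar t$ be the average of $t$ over $\{t_1,\dots,k\}$. Let $\bar x$ be the average of $\mathbb ET(t)/\bar t$ over the same set. Then
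$$\sum_j\bar x_j=1,\qquad\mathbb ET_j(t_1)\le k\bar x_j,\qquad|(P\bar x)_a-\psi_a|\le4\sigma_a/k.$$
Put $x_j=(\bar x_j+1/(mk))/(2+2/k)$. Then $\sum_jx_j=\frac12$ and $|(Px)_a-\psi_a/2|\lesssim\sigma_a/k$, which gives (C1).

*Step 2 - Measuring the Response.* For real $d$, define
$$F_{ji}(d)=\frac1{h\ln2}\int_{t_0}^{t_1}\mathbb E[T_j(t)\chi_i(t-d)]\,dt,\qquad\rho_{ai}(d)=\frac1{h\ln2}\int_{t_0}^{t_1}\mathbb E[U_a(t)\chi_i(t-d)]\,dt.$$
We have $\mathbb E[\Gamma_a(r)\chi_{i,r'}]=\ln2\cdot\mathbf 1\{i=a,\ r'\le r\}$. The definition of $U$ therefore gives
$$PF(d)=\rho(d)+S(d),\tag{3}$$
where $S(d)$ is diagonal with
$$S_{aa}(d)=\frac1h\int_{t_0}^{t_1}\mathbf 1\big\{1\le\lceil\psi_a(t-d)\rceil\le\lceil\psi_at\rceil\big\}\,dt\in[0,1].$$
This entry equals $1$ for $0\le d\le k/2$, and equals $0$ for $d\le-1/\psi_a$.

Our norm is invariant under shifts and reflection of the lag. So the triangle inequality and Lemmas 3 and 4 give
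$$\|\rho_a\|\lesssim\sqrt L\,\sigma_a.\tag{4}$$

Substituting $u=t-d$ shows that $F$ is Lipschitz and that, almost everywhere,
$$(h\ln2)F'_{ji}(d)=\int_{t_0}^{t_1}\mathbb E[\dot T_j(t)\chi_i(t-d)]\,dt+\mathbb E[T_j(t_0)\chi_i(t_0-d)]-\mathbb E[T_j(t_1)\chi_i(t_1-d)].$$
Apply Lemma 4 to each term. Since $\dot T_j\ge0$, the first moments add up to $2\mathbb ET_j(t_1)\le2k\bar x_j$. The square roots of the second moments add up to $O(k)$. Hence
$$\|F'_j\|\lesssim\sqrt L\,(k\bar x_j+1/m)/h\lesssim\alpha^{-1}\sqrt L\,x_j.\tag{5}$$

*Step 3 - Making It Causal.* The array $F$ may be nonzero at negative lags, which an online rule cannot use. Put $\tilde V(d)=F(d)-F(-d)$ for $d\ge0$, and $\tilde V(d)=0$ for $d<0$. This function is Lipschitz, and its derivative satisfies the bound (5) up to a factor of two. By (3), for $0\le d\le k/2$,
$$I-P\tilde V(d)=\rho(-d)-\rho(d)+S(-d).$$
On this range, each row of $S(-d)$ has norm at most $\sqrt L$. By (4), row $a$ of $I-P\tilde V$ on $[0,k/2]$ thus has norm $O(\sqrt L\sigma_a)$.

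*Step 4 - Slowing It Down.* Let $\lambda=C_1\alpha^{-2}L^2\ge16$. For integers $0\le d\le K$, set
$$V(d)=\int_0^1\tilde V\Big(\frac{d-v}\lambda\Big)\,dv,$$
so that $V(0)=0$. For $d\ge1$, the increments are
$$W(d)=V(d)-V(d-1)=\frac1\lambda\int_0^1\!\!\int_0^1\tilde V'\Big(\frac{d-v-v'}\lambda\Big)\,dv\,dv'.$$
Jensen's inequality gives $\|W_j\|\le\lambda^{-1/2}\|\tilde V'_j\|$. By (5), this is at most $x_j/(200\sqrt L)$ when $C_1$ is large enough.

Similarly, $R(0)=I$, and for $d\ge1$ the matrix $R(d)$ is the average of $I-P\tilde V$ over $[(d-1)/\lambda,d/\lambda]$. This interval lies in $[0,k/2]$ because $K/\lambda\le k/2$. Hence $\|R_a\|\lesssim\sqrt{\lambda L}\,\sigma_a\lesssim\alpha^{-1}L^{3/2}\sigma_a$, which is (C3). ∎

Lemmas 2 and 5 give our structural theorem.

**Theorem 1.** *In the setting of Definition 1, take any crowd and any adaptive strategy with error profile $\sigma$. There is a plan for which Algorithm 1 satisfies, with probability $1-O(k^{-3})$,*
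$$|Z_a(t)|\lesssim\alpha^{-1}L^2\Big(\sigma_a+\psi_a\sum_i\sigma_i\Big)\qquad\text{for all }a\text{ and all }t\le k.$$

The theorem involves no objective function. The same linear strategy therefore competes with the given one in total variation, in $\chi^2$ distance, and in largest relative error.

## 4 OPTIMIZED WORKER SELECTION

This section assumes that $P$ is known. We prove hardness for an exact size in Section 4.1, give the approximation algorithm in Section 4.2, and compare it with one-step lookahead in Section 4.3.

### 4.1 Hardness for an Exact Collection Size

**Theorem 2.** *For every integer $\kappa\ge1$ there is $c>0$ such that approximating the least possible $\mathbb ED(k)$ within a factor $2^{cn}$ is NP-hard. This holds even if $k=O(n)$ and all quotas $k\psi_a$ are integers that are at least $\kappa$.*

**Proof.** By [15], there is $\epsilon>0$ for which the following is NP-hard. Given a graph with $\nu$ vertices and maximum degree three, and a number $b\le(1-\epsilon)\nu$, decide whether its independence number is at least $b+\epsilon\nu$ or at most $b$.

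Create one value of quota $\kappa$ for each vertex, and a value $0$ of quota $q_0=\lfloor\nu-b-\epsilon\nu/2\rfloor$. Thus $k=\kappa\nu+q_0$. Put $\eta=\epsilon/(100\kappa^2)$. There are three kinds of workers.

- One worker always returns $0$.
- The *slow* worker of $v$ returns $v$ or $0$ with equal probability.
- The *fast* worker of $v$ returns each neighbor of $v$ with probability $\eta$, which we call an *accident*. She returns $v$ otherwise.

A question to the fast worker of $v$ is *safe* if neither $v$ nor a neighbor has reached its quota. There are at most $\kappa\nu$ safe questions. Except with probability $e^{-\Omega(\nu)}$, they cause at most $6\eta\kappa\nu$ accidents.

Suppose that there is an independent set of size at least $b+\epsilon\nu$. For each vertex in turn, ask its fast worker while this is safe and its count is below $\kappa-1$. Then ask the fast worker of each vertex in the independent set once, if this is safe.

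An accident affects at most four vertices, namely the returned vertex and its neighbors. The total remaining deficit of the vertices is therefore at most
$$\nu-b-\epsilon\nu+24\eta\kappa^2\nu=\nu-b-0.76\epsilon\nu.$$
Fill it using slow workers. Each success costs a geometric number of zeros with mean one, so at most $q_0$ zeros arrive, except with probability $e^{-\Omega(\nu)}$. Then fill value $0$. All quotas are met exactly with probability $1-e^{-\Omega(\nu)}$. Since $D(k)\lesssim\ln k$ always, the optimum is $e^{-\Omega(\nu)}$.

Suppose instead that the independence number is at most $b$. The first unsafe question exceeds a quota with probability at least $\eta$. In a run without unsafe questions, the vertices completed by their own fast workers form an independent set. Except with probability $e^{-\Omega(\nu)}$, meeting all quotas then needs at least $\nu-b-0.06\epsilon\nu$ successes of slow workers, and these bring more than $q_0$ zeros.

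So every strategy exceeds some quota with probability at least $\eta-o(1)$. In that event $D(k)\gtrsim k^{-2}$, which establishes the gap. ∎

### 4.2 A Convex Programming Algorithm

**Theorem 3.** *In the setting of Definition 1, for every known crowd and every target, a polynomial-time strategy has cost $O(\alpha^{-3}L^3)\cdot\mathrm{OPT}$.*

**Proof.** Minimize $\mathcal H(s)$ over feasible plans, and run Algorithm 1. Applying Lemmas 5 and 1(ii) to an optimal strategy gives a feasible plan with
$$\mathcal H(s)\lesssim\alpha^{-2}L^3\,\mathcal H(\sigma)\lesssim\alpha^{-2}L^3\,\mathrm{OPT}.\tag{6}$$
Lemma 2 now bounds the cost.

The program is convex and has $O(mnk)$ variables. After doubling $s$, the plan in (6) has polynomially bounded entries and satisfies every inequality with inverse-polynomial slack. Its value is at least $1/(2k^2)$. The ellipsoid method therefore finds, in polynomial time, a feasible plan with at most twice this value. ∎

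### 4.3 The Limit of One-Step Lookahead

Consider the rule that starts from one entity of each value and then always asks a worker minimizing the expected divergence after her answer. It is a single-worker analogue of the myopic selection in [1], which instead optimizes the divergence of a predicted distribution.

**Proposition 1.** *There are instances with $\alpha=1/4$ on which this rule costs $\Omega(n^2/\log n)\cdot\mathrm{OPT}$.*

**Proof.** Take two values $+$ and $-$ of mass $1/4$ each, $\nu$ values of mass $1/(6\nu)$, and $\nu$ values of mass $1/(3\nu)$. The *basic* workers are a deterministic worker for each small value and a *neutral* worker $(e_++e_-)/2$. Two *corrective* workers have distributions $\Psi\pm\theta(e_+-e_-)$. Let $k=4\nu^4$ and $\theta=c/\nu$, where $c$ is a small constant.

The rule maximizes the score $\sum_ap_{ja}\omega_a$, where $\omega_a=\psi_a\ln(1+1/N_a)$. Let $\omega$ be the best basic score. For $N\ge1$, we have $1/\ln(1+1/N)\in[N+\frac5{12},N+\frac12]$. It follows that $|1/\omega_a-1/\omega_b|\ge\nu$ whenever $a$ and $b$ are small values of different masses.

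Pair the two classes of small values. In each pair, the lower score is at most $\omega/(1+\nu\omega)$. Since $\Psi$ is a mixture of basic workers, its score is at most $\omega-\min\{\nu\omega^2,\omega\}/12$.

Let $Y=N_+-N_-$. Because $\omega_\pm\le2\omega$, a corrective worker's score exceeds that of $\Psi$ by at most $\theta\min\{20|Y|\omega^2,2\omega\}$. For small $c$, no corrective worker is therefore asked while $|Y|\le10\sqrt k$.

The neutral worker's answers form a simple random walk. With probability bounded below for large $k$, its absolute value stays below $10\sqrt k$ for $k$ steps and stays above $\sqrt k$ from step $k/8$ on. On this event, every $t\in\mathcal T$ has either $|Y|\ge\sqrt k$ or $N_++N_-\le k/8+2$. So the rule costs $\Omega(1/k)$.

For comparison, put rate $1/8$ on each corrective worker, and spread rate $1/4$ over the basic workers so that $Px=\Psi/2$. Let $Q_1$ send each value to its basic worker. Let $Q_2$ send $e_\pm$ to $\pm1/(4\theta)$ times the difference of the corrective workers, and send the other values to zero. Then $P(Q_1+Q_2)=I$. Take
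$$V(d)=\min\{1,d/(C\nu L)\}\,Q_1+\min\{1,d/(CL\theta^{-2})\}\,Q_2.$$
This plan is feasible with $s_\pm=O(\nu\sqrt L)$ and all other $s_a=O(\sqrt L)$. Lemma 2 gives $\mathrm{OPT}\lesssim\nu^2L/k^2\lesssim L/(\nu^2k)$. ∎

## 5 WORKER SELECTION WITH UNKNOWN DISTRIBUTIONS

The strategies in this section know only $\Psi$, $m$ and $k$, while $\mathrm{OPT}$ still knows $P$. Section 5.1 determines the additive price of learning up to logarithmic factors. Section 5.2 gives a condition under which that price vanishes.

### 5.1 Arbitrary Crowds

**Theorem 4.** *In the setting of Definition 1, a polynomial-time strategy that does not know $P$ has cost $O(\alpha^{-2}L^4\,\mathrm{OPT}+mL^2/k)$ on every crowd.*

The strategy prices each value by its current surplus and minimizes the price paid, using the log-barrier bandit algorithm [16]. It never estimates the $mn$ entries of $P$.

**Proof.** Let $\varphi(u)=u^2/2$ for $|u|\le1$, and $\varphi(u)=|u|-1/2$ otherwise. The potential $f(z)=\sum_ak\psi_a\varphi(z_a/(k\psi_a))$ is within constant factors of $k\mathcal H(z)$. At step $t$, set the prices $\beta(t)=\nabla f(Z(t-1))\in[-1,1]^n$.

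Draw a worker $J_t$ from a distribution $w(t)$, initially uniform, and observe her value $X_t$. Put
$$\ell_t=\langle\beta(t),e_{X_t}-\Psi\rangle,\qquad\hat\ell_t=\ell_te_{J_t}/w_{J_t}(t),\qquad\mathcal B(w,w')=\sum_jg(w_j/w'_j).$$
With $\eta=1/40$, let $w(t+1)$ minimize $\eta\langle w,\hat\ell_t\rangle+\mathcal B(w,w(t))$ over distributions $w$.

*Step 1 - Regret.* The optimality condition gives, for any positive distribution $w^*$,
$$\eta\langle w(t)-w^*,\hat\ell_t\rangle\le\mathcal B(w^*,w(t))-\mathcal B(w^*,w(t+1))+\sup_{w>0}\big\{\eta\langle w(t)-w,\hat\ell_t\rangle-\mathcal B(w,w(t))\big\}.$$
The supremum equals $g(1+\eta\ell_t)\le\eta^2\ell_t^2$.

Take the plan $(x,W,s)$ from (6). Put $b=2Px-\Psi$ and $w^*_j=2(1-1/k)x_j+1/(mk)$, so that $\mathcal B(w^*,w(1))\le m\ln k$. Summing and taking expectations gives, for $t\le k$,
$$\mathbb E\sum_{v\le t}\ell_v\le\mathbb E\sum_{v\le t}\langle\beta(v),b\rangle+\eta\,\mathbb E\sum_{v\le t}\ell_v^2+O(mL).\tag{7}$$

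*Step 2 - Potential.* Define $\tilde f$ like $f$, but using $\tilde\varphi(u)=\int_0^u(\varphi')^2$. Then $|\tilde f|\le f$. For either potential, the first-order Taylor remainders along the run total $O(n)$.

To see this, fix $a$. Steps with $X_v\ne a$ contribute at most $\psi_a/k$ each. Steps with $X_v=a$ contribute at most $1/(k\psi_a)$ each. They contribute nothing once $N_a\ge2k\psi_a$, since the potential is then linear in that coordinate.

Writing $\mu_v=\sum_a\psi_a\beta_a(v)^2$, we obtain
$$f(Z(t))\le\sum_{v\le t}\ell_v+O(n),\qquad\sum_{v\le t}\beta_{X_v}(v)^2\le\sum_{v\le t}\mu_v+f(Z(t))+O(n).$$

Let $M=\max_{t\le k}\mathbb Ef(Z(t))$. As $(\varphi')^2\le2\varphi$, we have $\mathbb E\mu_v\le2M/k$. Since $\ell_v^2\le2\beta_{X_v}(v)^2+2\mu_v$, it follows that $\mathbb E\sum_{v\le t}\ell_v^2\le10M+O(n)$.

For $|\beta|\le1$ and any $z$, we have $\beta z\le\beta^2/8+4H(|z|)$. With (C1), this gives $\langle\beta(v),b\rangle\le\mu_v/8+4\mathcal H(s)$. Substituting these bounds into (7) yields
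$$M\le M/2+O\big(k\mathcal H(s)+mL+n\big).\tag{8}$$

*Step 3 - Removing $n$.* Let $\Omega'=\{a:s_a\le k\psi_a\}$. For each $d$, the matrix $(R_{ai}(d)\sqrt{\psi_i/\psi_a})_{a,i\in\Omega'}$ is the identity minus a matrix of rank at most $m$. Its squared Frobenius norm is thus at least $|\Omega'|-m$. By (C3),
$$\sum_{a\in\Omega'}s_a^2/\psi_a\ge K(|\Omega'|-m).$$
Every value outside $\Omega'$ contributes at least $\psi_a/2\ge2/k$ to $\mathcal H(s)$. Together these facts give $k\mathcal H(s)\ge2(n-m)$.

So (8) becomes $M\lesssim k\mathcal H(s)+mL$. By Lemma 1(i), the cost is $O(LM/k)$, and (6) finishes the proof. ∎

**Proposition 2.** *Let $16\le m\le k$, $\Psi=(\frac12,\frac12)$ and $h=\lfloor k/4\rfloor$. For every strategy that does not know $P$, some crowd has $\mathrm{OPT}\lesssim L/(mk)$ while the strategy costs $\Omega(m/k)$.*

**Proof.** We adapt the bandit lower bound of [17]. Put $\epsilon=c\sqrt{m/k}$. When all workers return the first value with probability $\frac12+\epsilon$, some worker $j$ is asked at most $k/m$ times in expectation. Change her probability to $\frac12-\epsilon$.

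The KL divergence between the two transcript distributions is $O(c^2)$. For small $c$, Pinsker's inequality shows that $j$ is still asked at most $k/8$ times in expectation. Hence $\mathbb EZ_1(t)\ge\epsilon k/4$ on $\mathcal T$, and Lemma 1(ii) gives cost $\Omega(\epsilon^2)$.

A strategy that knows $j$ can make $Z_1$ a walk with steps $\pm\frac12$ and drift $\epsilon$ toward zero. Then $\mathbb EZ_1(t)^2\lesssim\epsilon^{-2}$, and Lemma 1(i) gives $\mathrm{OPT}\lesssim L/(\epsilon k)^2$. ∎

### 5.2 Crowds That Surround the Target

**Definition 3 (Margin).** A crowd has *margin* $\gamma>0$ if, for every $a$, there are vectors $z^{a,\pm}\ge0$ with $Pz^{a,\pm}=\Psi\pm\gamma e_a$.

A positive margin exists exactly when $\Psi$ lies in the interior of the workers' convex hull, taken within the probability simplex.

**Theorem 5.** *In the setting of Definition 1, a polynomial-time strategy that knows neither $P$ nor $\gamma$ has cost $O(\alpha^{-3}L^3)\cdot\mathrm{OPT}$ whenever the crowd has margin $\gamma$ and $k\ge CmL^4(n/\gamma)^6$.*

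**Proof.** Put $B=n/\gamma$, $\tau=\lfloor(k/(24mL))^{1/3}\rfloor$ and $\delta=1/\tau$. Then $\tau\ge C'B^2L$ for a large constant $C'$. Since $\gamma\le\psi_a$ for all $a$, we also have $\sum_a1/\psi_a\le B$.

*Step 1 - Qualification.* Ask each worker $\lceil2L\tau^2\rceil$ times, and keep the entities. Their count vector $N^0$ has total at most $\delta K_0$, where $K_0=\lfloor k/4\rfloor$. By Hoeffding's inequality, the empirical matrix $\hat P$ is entrywise within $\delta$ of $P$, except with probability $O(k^{-3})$. The exceptional event adds $O(k^{-3}\ln k)\lesssim\mathrm{OPT}$ to the cost, by Lemma 1(ii). We assume from now on that it does not occur.

*Step 2 - A Plan with Short Memory.* Solve the program of Theorem 3 for $\hat P$, adding the linear constraints $\hat PV(\tau)=I$ and $W(d)=0$ for $d>\tau$. We show that (6) still holds.

Let $x^0=\frac1{4n}\sum_{a,\pm}z^{a,\pm}$, and let $Q$ have columns $(z^{a,+}-z^{a,-})/(2\gamma)$. Then
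$$Px^0=\Psi/2,\qquad PQ=I,\qquad\sum_a|Q_{ja}|\le2Bx^0_j.$$
The absolute row sums of $I-\hat PQ$ are at most $\delta B\le1/8$. So $\hat Q=Q(\hat PQ)^{-1}$ satisfies $\hat P\hat Q=I$ and $\sum_a|\hat Q_{ja}|\le4Bx^0_j$.

Take the plan $(x,W,s)$ from (6). Put $x''=(x+x^0)/2$, and define
$$x'=x''+\hat Q(P-\hat P)x'',\qquad V'(d)=(1-d/\tau)V(d)+(d/\tau)\hat Q\quad(d\le\tau),$$
with $V'(d)=\hat Q$ afterwards. We have $\hat Px'=Px''$, which gives (C1). Also $x'\ge x/2+x^0/4$.

For $1\le d\le\tau$, the increments of $V'$ are
$$W'(d)=(1-d/\tau)W(d)+(\hat Q-V(d-1))/\tau.$$
On these lags, $V(d-1)/\tau$ is an average of shifted and truncated copies of $W$. Thus $\|W'_j\|\le2\|W_j\|+4Bx^0_j/\sqrt\tau$, which gives (C2) with constant-factor slack.

Finally, for $d\le\tau$,
$$I-\hat PV'(d)=(1-d/\tau)\big(R(d)+(P-\hat P)V(d)\big).$$
Row $a$ has norm at most $s_a+\delta\tau\sum_j\|W_j\|\le2s_a$. So $(x',W',2s)$ is feasible for the new program.

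*Step 3 - Running the Plan.* Run Algorithm 1 with the computed plan and with $\hat P$ in place of $P$. During the first $K_0$ ticks, add $N^0/K_0$ to $\xi(u)$. The vector fed back is then the true martingale difference plus a perturbation $\epsilon(u)$, with $|\epsilon_a(u)|\le2\delta$. For $u\ge K_0$, identity (2) holds with the fed-back vectors and with the qualification entities included. All sizes in $\mathcal T$ occur after tick $K_0$.

Each row $f$ of $W$ or $R$ is now supported on at most $\tau$ lags. By Cauchy-Schwarz, the perturbations change the corresponding sum in (1) by at most
$$\|f\|\Big(4\tau\delta^2\sum_a1/\psi_a\Big)^{1/2}\le\|f\|.$$
This fits within the room left by (C2). For $a\notin G$, the uncorrected perturbations total at most $2\delta K\lesssim k\psi_a\lesssim s_a$.

The true arrival probabilities differ from $\hat Py(u)$ by at most $\delta\le\psi_a/16$. So all the probability bounds used in Lemma 2 remain valid. Its proof gives cost $O(\alpha^{-1}\mathcal H(s))$, and (6) completes the argument. ∎

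## 6 RELATED WORK

The problem, the independent-answer model and the qualification phase come from Fan et al. [1]. Their hardness theorem concerns exact selection in one round. Theorems 2 to 5 concern approximation of the whole adaptive process. We know of no earlier efficient strategy that is polylogarithmically competitive with the optimal adaptive one on every crowd.

Nargesian et al. [2] minimize the cost of reaching prescribed group counts from several sources. Surplus samples may be discarded in their setting, whereas here every answer affects the objective. Niss et al. [3] test whether a target lies in the convex hull of unknown sources. Harding et al. [4] design data collection from biased sources to minimize estimation risk.

Approachability [5] and bandits with convex objectives [6], [7] compare performance with a target set or with the best fixed mixture. Their general guarantees have additive errors of order at least $1/k$, so they do not capture optima as small as $1/k^2$. The strategy of Theorem 4 belongs to this line of work and uses the bandit algorithm of [16]. Its comparison with the adaptive optimum relies on Lemma 5.

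Parameterizing a controller as a linear function of past disturbances is standard [8], [9]. Probabilities that depend linearly on past errors also appear in online thinning [10] and online discrepancy minimization [11]. These works optimize within a class of controllers or prove worst-case bounds. Our contribution is the comparison of this class with all adaptive strategies, instance by instance, when the decisions also determine the noise.

## 7 CONCLUSION

We showed that slack in the collection size changes the complexity of distribution-aware entity collection. With an exact size, the optimal adaptive value is exponentially hard to approximate. With the constant relative slack of Definition 1, linear feedback is within a polylogarithmic factor of optimal on every known crowd. Unknown distributions add a term of order $m/k$ in the worst case, up to logarithmic factors, and this term vanishes given a margin and a large enough collection.

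We have not shown that the logarithmic factors are necessary, and the bound on $k$ in Theorem 5 is unlikely to be tight. Duplicate entities and workers who leave permanently are outside our model.
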